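# ON THE CODIMENSION OF DEGENERATE CONVEX OPTIMIZATION PROBLEMS IN CONIC FORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pataki and Tunçel showed that almost every gap free convex optimization problem in conic form has nondegenerate, strictly complementary optimal solutions. We find the size of the exceptional sets. For every pointed, closed, convex, solid cone $K\subset\mathbb R^n$ and every fixed constraint subspace, the gap free data with an optimal solution that is degenerate of order $k$ have codimension at least $k$, in the sense of $\sigma$-finite Minkowski content. Strict complementarity fails only in codimension at least one, provided that $K^*$ has at most countably many non-exposed faces. Linear programs attain these bounds. The proviso cannot be removed: for every $n\ge4$ there is a facially exposed cone for which strict complementarity fails on a set of data of full Hausdorff dimension. The main tool is a covering of the complementary pairs by ellipsoids obtained from a self-concordant barrier.

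**Keywords:** Conic optimization, nondegeneracy, strict complementarity, Minkowski content

**AMS Subject Classification:** 90C25, 90C31, 52A20, 28A78

## 1 Introduction

Local convergence theory and sensitivity analysis for conic programs usually assume nondegeneracy or strict complementarity, so one would like to know how rarely these assumptions fail. Alizadeh, Haeberly and Overton [2] and Shapiro [18] showed that they hold for almost all semidefinite programs. Pataki and Tunçel [17] extended this to general cones, using a theorem of Larman [13]. Drusvyatskiy and Lewis [9] carried the argument over to convex functions, and Dür, Jargalsaikhan and Still [10] survey and extend these results. A set of measure zero can, however, have full dimension and be residual in the sense of Baire. Semi-algebraic structure rules this out (see Bolte, Daniilidis and Lewis [6] and Drusvyatskiy, Ioffe and Lewis [8]), but we know of no valid bound on the dimension of the exceptional data for general cones. The published version of [17] asserts that this dimension is less than full. For strict complementarity, we show that this assertion is false.

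In this paper we prove sharp dimension bounds (Theorem 4.1). For every proper cone $K$, degeneracy of order $k$ occurs in codimension at least $k$, whether the constraint subspace is fixed or varies with the data. The same holds for a *complementarity defect* of order $k$, defined below. It follows that strict complementarity holds outside a set of codimension one when $K^*$ has at most countably many non-exposed faces. Without this hypothesis, its failure set can have full dimension as soon as $n\ge4$ (Theorem 4.2).

Codimension bounds for *nonuniqueness* of solutions follow from the results of Zajíček [19] and Alberti and Ambrosio [1] on monotone maps. Our treatment of the defect adapts their Lipschitz graph technique. In [17], nondegeneracy is deduced from uniqueness and strict complementarity, and Theorem 4.2 shows that this route cannot give a dimension bound for all cones. We use a covering argument instead. It is modeled on the cap coverings of Ewald, Larman and Rogers [11] and Bárány and Larman [4]. The closest result we know is that of Fu, Pokorný and Rataj [12], who bound the Minkowski content of the set of pairs formed by the direction of a boundary segment of a convex body and a normal along that segment. Caps of a body are paired with caps of its polar in [3], and the barrier smoothing that we use appears in Chua and Li [7].

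## 2 Notation, Definitions and Basic Results

Throughout, $K\subset\mathbb R^n$ is a *proper* cone: pointed, closed, convex and with nonempty interior. Its dual cone is $K^*$. For a subspace $L$, consider

$$(P)\quad \inf\{\langle c,x\rangle: x\in(L+b)\cap K\},\qquad (D)\quad \inf\{\langle b,s\rangle: s\in(L^\perp+c)\cap K^*\}.$$

Let $P_L$ be the orthogonal projection onto $L$. Replacing $b$ by $P_{L^\perp}b$ and $c$ by $P_Lc$ changes the problems only by additive constants. We therefore take as data spaces

$$\mathcal D(L):=L^\perp\times L,\qquad \mathcal D_m:=\{(L,b,c): L\in G_m,\ (b,c)\in\mathcal D(L)\}.$$

Here $G_m$ is the compact manifold of $m$-dimensional subspaces, with distance $\|P_L-P_{L'}\|$. Its dimension is $g:=m(n-m)$. Thus $\dim\mathcal D(L)=n$ and $\dim\mathcal D_m=g+n$. Put

$$\Gamma:=\{(x,s)\in K\times K^*:\langle x,s\rangle=0\},\qquad \pi_L(x,s):=(P_{L^\perp}x,\,P_Ls).$$

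The map $\pi_L$ is the orthogonal projection of $\mathbb R^{2n}$ onto $\mathcal D(L)$, and its kernel is $L\times L^\perp$.

A *solution* of the instance $(L,b,c)$ is a pair $(x,s)\in\Gamma$ with $\pi_L(x,s)=(b,c)$. An instance that has a solution is *gap free*. Feasible pairs satisfy $\langle x,s\rangle=\langle c,x\rangle+\langle b,s\rangle$, so the solutions of a gap free instance are exactly its pairs of optimal solutions. Instances that are strictly feasible on both sides are gap free [16]. Hence the gap free instances have nonempty interior in each data space.

For two pairs in $\Gamma$ we have

$$\langle x_1-x_2,s_1-s_2\rangle=-\langle x_1,s_2\rangle-\langle x_2,s_1\rangle\le0.\tag{1}$$

Consequently $(x,s)\in\Gamma$ is a $1$-Lipschitz function of $x-s$ (Minty [15]).

We write $\operatorname{ri}$ and $\operatorname{lin}$ for relative interior and linear hull. For a point or face $F$ of $K$, let $F^\triangle:=K^*\cap F^\perp$, and define $G^\triangle$ in the same way for points and faces of $K^*$. Then $s^{\triangle\triangle}$ is the smallest exposed face of $K^*$ containing $s$.

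**Definition 2.1** *The* orders of primal and dual degeneracy *of $(x,s)\in\Gamma$ are*

$$p_L(x):=\dim(L^\perp\cap\operatorname{lin}x^\triangle),\qquad q_L(s):=\dim(L\cap\operatorname{lin}s^\triangle).$$

*We call $x$, respectively $s$,* nondegenerate *if its order is zero. The pair is* strictly complementary *if $s\in\operatorname{ri}x^\triangle$.*

These are the notions of nondegeneracy and strict complementarity used in [17]. Results on the mirror condition $x\in\operatorname{ri}s^\triangle$ follow by exchanging $(P)$ and $(D)$.

**Definition 2.2** *The* complementarity defect *$r(x,s)$ of $(x,s)\in\Gamma$ is the rank of the bilinear form $\langle\cdot,\cdot\rangle$ on $\operatorname{lin}s^\triangle\times\operatorname{lin}x^\triangle$.*

In linear programming, $r$ counts the indices with $x_j=s_j=0$. In semidefinite programming, $r=j(j+1)/2$, where $j$ is the dimension of the common kernel of the two matrices.

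**Lemma 2.1** *Let $(x,s)$ be a solution of $(L,b,c)$.*

1. *If $p_L(x)=q_L(s)=0$, then there is no other solution.*
2. *$r(x,s)=0$ if and only if $x^\triangle=s^{\triangle\triangle}$.*
3. *If $r(x,s)=0$ and the smallest face of $K^*$ containing $s$ is exposed, then $(x,s)$ is strictly complementary.*

**Proof.** Any dual optimal $s'$ lies in $x^\triangle$, so $s-s'\in L^\perp\cap\operatorname{lin}x^\triangle$. This and the symmetric statement give 1.

Since $x\in s^\triangle$, we always have $s^{\triangle\triangle}\subseteq x^\triangle$. The reverse inclusion says that $x^\triangle\perp s^\triangle$, that is, $r=0$. This proves 2.

In 3, the smallest face containing $s$ equals $s^{\triangle\triangle}=x^\triangle$, and $s$ lies in its relative interior. □

## 3 Minkowski Content, Barriers and a Covering Theorem

Call a subset of a Euclidean space *$d$-thin* if it is a countable union of sets $S_j$, where $S_j$ can be covered by $C_j\varepsilon^{-d}$ balls of radius $\varepsilon$ for every $\varepsilon\in(0,1]$. In the terminology of [12], the set has $\sigma$-finite $d$-dimensional Minkowski content.

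The closure of each $S_j$ has finite $d$-dimensional Hausdorff measure. So a $d$-thin set has Hausdorff dimension at most $d$, and in a manifold of larger dimension it is both null and meager. Subsets, countable unions and locally Lipschitz images of $d$-thin sets are $d$-thin. The product of a $d$-thin set and a $d'$-thin set is $(d+d')$-thin. We refer to Mattila [14] for background.

By Nesterov and Nemirovskii [16, Chapter 2], $K$ has a logarithmically homogeneous self-concordant barrier $\Phi$, with some parameter $\nu$. This is a $C^3$ function on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and has a positive definite Hessian $H(y)$. Write

$$\|h\|_y:=\|H(y)^{1/2}h\|,\qquad \|t\|_y^*:=\|H(y)^{-1/2}t\|.$$

We use the following standard properties, valid for all $y\in\operatorname{int}K$.

* **(B1)** $-\nabla\Phi(y)\in K^*$ and $\langle-\nabla\Phi(y),y\rangle=\nu$.
* **(B2)** If $\delta:=\|h\|_y<1$, then $y+h\in\operatorname{int}K$ and $(1-\delta)^2H(y)\preceq H(y+h)\preceq(1-\delta)^{-2}H(y)$.
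* **(B3)** $\|h\|_y\le\langle-\nabla\Phi(y),h\rangle$ for all $h\in K$.

By (B2), $y-h\in K$ whenever $\|h\|_y\le1$. Hence

$$\|t\|_y^*\le\langle t,y\rangle\qquad\text{for all }t\in K^*.\tag{2}$$

Since $K$ and $K^*$ are solid, there is a constant $\kappa$ such that every $h\in\mathbb R^n$ can be written as $h_1-h_2$ with $h_1,h_2\in K$ and $\|h_1\|+\|h_2\|\le\kappa\|h\|$, and likewise with $K^*$. Then (B3) and (2) give

$$\|H(y)^{1/2}\|\le\kappa\|\nabla\Phi(y)\|,\qquad\|H(y)^{-1/2}\|\le\kappa\|y\|.\tag{3}$$

The covering theorem below does not involve $L$. Its main feature is that the bound in part 2 is independent of $\mu$.

**Theorem 3.1** *For every $R\ge1$ there is a constant $C$ with the following property. For each $\mu\in(0,1]$ there are finitely many symmetric positive definite matrices $A_i$ such that:*

1. *$\|A_i\|\le C$ and $\|\mu A_i^{-1}\|\le C$ for all $i$;*
2. *$\sum_i\det(A_i+\mu A_i^{-1})\le C$;*
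3. *for every $(x,s)\in\Gamma$ with $\|x\|,\|s\|\le R$, there is an index $i$ such that*
$$\|A_i^{-1}x\|\le C,\qquad\text{and}\qquad\|A_it\|\le C\mu\ \text{ for all }t\text{ with }s\pm t\in K^*.$$

**Proof.** For each $z\in\mathbb R^n$, the strongly convex function $\frac12\|y-z\|^2+\mu\Phi(y)$ has a unique minimizer in $\operatorname{int}K$. Therefore

$$\zeta(y):=y+\mu\nabla\Phi(y)$$

is a bijection from $\operatorname{int}K$ onto $\mathbb R^n$. Its derivative is $I+\mu H(y)$.

Let $(x,s)\in\Gamma$ with $\|x\|,\|s\|\le R$. Put $y:=\zeta^{-1}(x-s)$ and $u:=-\mu\nabla\Phi(y)$. Then $y-x=u-s$, and (B1) gives

$$\|y-x\|^2=\langle y-x,u-s\rangle=\nu\mu-\langle y,s\rangle-\langle x,u\rangle.$$

The last two inner products are nonnegative. So each is at most $\nu\mu$, and $\|y\|,\|u\|\le\rho:=R+\sqrt\nu$. By (3),

$$\|H(y)^{-1/2}\|\le\kappa\rho,\qquad\|\mu H(y)^{1/2}\|\le\kappa\rho.\tag{4}$$

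By (B3) and (2), whenever $s\pm t\in K^*$,

$$\|x\|_y\le\frac{\langle u,x\rangle}{\mu}\le\nu,\qquad\|t\|_y^*\le\frac{\|s+t\|_y^*+\|s-t\|_y^*}{2}\le\langle s,y\rangle\le\nu\mu.\tag{5}$$

Let $Y$ be the set of all points $y$ obtained in this way. For $y\in Y$, put $E(y):=\{y':\|y'-y\|_y\le1/4\}$. By (B2),

$$\tfrac9{16}H(y)\preceq H(y')\preceq\tfrac{16}9H(y)\qquad\text{for }y'\in E(y).\tag{6}$$

For $y'\in E(y)$, (4) gives $\|y'-y\|\le\kappa\rho/4$. Integrating the Hessian along the segment from $y$ to $y'$, and using (4) and (6), we also get

$$\mu\|\nabla\Phi(y')-\nabla\Phi(y)\|\le\tfrac43\kappa\rho\cdot\tfrac43\cdot\tfrac14\le\kappa\rho.$$

Since $\|\zeta(y)\|\le2R$, the set $\zeta(E(y))$ lies in the ball of radius $2R+2\kappa\rho$ about the origin. On the other hand, by (6),

$$\operatorname{vol}\zeta(E(y))=\int_{E(y)}\det(I+\mu H(y'))\,dy'\ \ge\ c_n\det\bigl(H(y)^{-1/2}+\mu H(y)^{1/2}\bigr),\tag{7}$$

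where $c_n>0$ depends only on $n$.

Suppose that $y_1,y_2,\dots\in Y$ have pairwise disjoint ellipsoids $E(y_i)$, and put $A_i:=H(y_i)^{-1/2}$. The sets $\zeta(E(y_i))$ are disjoint and lie in a fixed ball, so (7) gives 2. Each determinant in 2 is at least $(2\sqrt\mu)^n$. Hence such families have bounded cardinality, and we may choose a maximal one. Part 1 is (4).

By maximality, for each $y\in Y$ the ellipsoid $E(y)$ meets some $E(y_i)$. Applying (6) twice at a common point shows that $\|\cdot\|_{y_i}\le2\|\cdot\|_y$ and $\|\cdot\|^*_{y_i}\le2\|\cdot\|^*_y$. Now 3 follows from (5). □

The next lemma converts the determinants into covering numbers. Degeneracy is used twice in its proof: a degenerate direction makes the projected ellipsoid flat, and it also gives a long direction of the original ellipsoid that the projection annihilates. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{2n}$.

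**Lemma 3.1** *Let $\mu\in(0,1]$, and let $A$ be symmetric positive definite with $\|A\|,\|\mu A^{-1}\|\le C$. Put $M:=\operatorname{diag}(A,\mu A^{-1})$. Suppose that $L^\perp$ contains a $k$-dimensional subspace $V$ such that*

$$\|Av\|\le C\mu\|v\|\qquad\text{for all }v\in V.$$

*Then $\pi_L(M\mathbb B)$ can be covered by $C'\mu^{k-n}\det(A+\mu A^{-1})$ balls of radius $\mu$, where $C'$ depends only on $C$ and $n$.*

**Proof.** Let $a_1,\dots,a_n$ be the eigenvalues of $A$. The eigenvalues of $M$ are the numbers $a_j$ and $\mu/a_j$, and all of them are at least $\mu/C$. Since $\max\{a_j,\mu/a_j\}\ge\sqrt\mu\ge\min\{a_j,\mu/a_j\}$, the product of the $n$ largest is

$$\prod_j\max\{a_j,\mu/a_j\}\le w:=\det(A+\mu A^{-1}).$$

Thus $M$ multiplies $n$-dimensional volumes by at most $w$.

Let $\tau_1\ge\dots\ge\tau_n$ be the singular values of $\pi_LM:\mathbb R^{2n}\to\mathcal D(L)$. They are the semi-axes of $\pi_L(M\mathbb B)$. The adjoint of $\pi_LM$ is the restriction of $M$ to $\mathcal D(L)$, so $\tau_n\ge\mu/C$. On the subspace $V\times\{0\}\subseteq\mathcal D(L)$ the adjoint has norm at most $C\mu$, so the $k$ smallest $\tau_j$ are at most $C\mu$. Covering a circumscribed box by cubes, we see that the number of balls needed is at most

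$$\prod_{j=1}^n\Bigl(1+\frac{\sqrt n\,\tau_j}{\mu}\Bigr)\le C''\mu^{k-n}\,\tau_1\cdots\tau_{n-k},\tag{8}$$

where $C''$ depends only on $C$ and $n$.

Let $f_1,\dots,f_{n-k}$ be orthonormal right singular vectors for $\tau_1,\dots,\tau_{n-k}$. Let $v_1,\dots,v_k$ be an orthonormal basis of $V$, and put $h_l:=(0,\mu^{-1}Av_l)$. Then $\|h_l\|\le C$, so the parallelepiped spanned by the $n$ vectors $Mf_j$, $Mh_l$ has volume at most $C^kw$.

The vectors $Mh_l=(0,v_l)$ are orthonormal and lie in $\ker\pi_L$. Hence this volume is at least the $(n-k)$-dimensional volume spanned by the vectors $\pi_LMf_j$, which is $\tau_1\cdots\tau_{n-k}$. So $\tau_1\cdots\tau_{n-k}\le C^kw$, and (8) completes the proof. □

## 4 Main Results

In this section $k$ is an integer with $1\le k\le n$. We begin with degeneracy.

**Proposition 4.1** *The instances that have a solution with $p_L(x)\ge k$ form an $(n-k)$-thin subset of $\mathcal D(L)$ for every $L$, and a $(g+n-k)$-thin subset of $\mathcal D_m$. The same holds for $q_L(s)\ge k$.*

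**Proof.** By symmetry it is enough to treat $p_L$. For a positive integer $R$, let $Z(L,R)$ be the set of pairs $(x,t)\in\Gamma$ such that

* $p_L(x)\ge k$ and $\|x\|,\|t\|\le R$;
* there is $s\in x^\triangle$ with $\|s\|\le R$ and $s+v\in K^*$ for all $v\in\operatorname{lin}x^\triangle$ with $\|v\|\le1$.

A large multiple of any point of $\operatorname{ri}x^\triangle$ can serve as $s$ once $R$ is large. So every $(x,t)\in\Gamma$ with $p_L(x)\ge k$ belongs to some $Z(L,R)$. Note that $t$ itself may lie on the relative boundary of $x^\triangle$.

Fix $R$, let $\mu\in(0,1]$, and take the matrices $A_i$ and the constant $C$ of Theorem 3.1. Put $M_i:=\operatorname{diag}(A_i,\mu A_i^{-1})$. Below, $O(\cdot)$ hides constants that are independent of $\mu$ and $L$.

Given $(x,t)\in Z(L,R)$, apply part 3 of Theorem 3.1 to the associated pair $(x,s)$. We obtain an index $i$ with

$$\|A_i^{-1}x\|\le C,\qquad\|A_iv\|\le C\mu\|v\|\quad\text{for all }v\in\operatorname{lin}x^\triangle.$$

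Taking $v=t$ shows that $(x,t)\in\lambda M_i\mathbb B$, where $\lambda:=C(1+R)$. Moreover, any $k$-dimensional subspace of $L^\perp\cap\operatorname{lin}x^\triangle$ satisfies the hypothesis of Lemma 3.1 for $A_i$. So for each index $i$ that arises in this way, $\pi_L(\lambda M_i\mathbb B)$ is covered by

$$O\bigl(\mu^{k-n}\det(A_i+\mu A_i^{-1})\bigr)\tag{9}$$

balls of radius $\mu$. By part 2 of Theorem 3.1, $\pi_L(Z(L,R))$ is covered by $O(\mu^{k-n})$ such balls. Taking the union over $R$ proves the claim for $\mathcal D(L)$.

For $\mathcal D_m$, cover $G_m$ by $O(\mu^{-g})$ sets of diameter at most $\mu$, and let $\mathcal L$ be one of them. For each index $i$ that arises for some subspace in $\mathcal L$, fix one such subspace $L_i$. The ellipsoids $\lambda M_i\mathbb B$ are uniformly bounded, and $\|\pi_L-\pi_{L_i}\|\le\mu$ for $L\in\mathcal L$. So all the sets $\pi_L(\lambda M_i\mathbb B)$, $L\in\mathcal L$, lie within distance $O(\mu)$ of $\pi_{L_i}(\lambda M_i\mathbb B)$. The bound (9) therefore holds for their union. Summing over $i$ and $\mathcal L$, we cover

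$$\{(L,\pi_L(x,t)):L\in G_m,\ (x,t)\in Z(L,R)\}$$

by $O(\mu^{k-n-g})$ balls of radius $\mu$. □

We turn to complementarity, which is a property of the pair $(x,s)$ alone.

**Proposition 4.2** *The set $\{(x,s)\in\Gamma:r(x,s)\ge k\}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-k}$. In particular, it is $(n-k)$-thin.*

**Proof.** If $r(x,s)\ge k$, there are $n\times k$ matrices $U$ and $W$, with columns in $s^\triangle$ and $x^\triangle$ respectively, such that $W^TU$ is invertible. Call $(U,W)$ a *witness* for $(x,s)$.

Fix any $(U_0,W_0)$ with $W_0^TU_0$ invertible. Let $\Gamma_\eta$ consist of the pairs that have a witness whose columns are within distance $\eta$ of those of $(U_0,W_0)$. We show that, for some $\eta>0$, the set $\Gamma_\eta$ is a Lipschitz image of a subset of $\mathbb R^{n-k}$. This suffices, since countably many such neighborhoods cover all possible witnesses.

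We have $\mathbb R^n=\operatorname{range}U_0\oplus\ker W_0^T$. Choose an invertible matrix $T$ that maps the first summand onto $X:=\mathbb R^k\times\{0\}$ and the second onto $X^\perp$. Then $P_XT$ vanishes on $\ker W_0^T$, and $P_XT^{-T}$ vanishes on $\ker U_0^T$. Hence there is $\gamma$ such that, for all $h$,

$$\|P_XTh\|\le\gamma\|W_0^Th\|,\qquad\|P_XT^{-T}h\|\le\gamma\|U_0^Th\|.\tag{10}$$

Take $(x_1,s_1),(x_2,s_2)\in\Gamma_\eta$ with witnesses $(U_1,W_1)$, $(U_2,W_2)$ as above. Put $\Delta x:=x_1-x_2$ and $\Delta s:=s_1-s_2$. If $u_0,u_1,u_2$ are corresponding columns of $U_0,U_1,U_2$, then

$$\langle u_1,\Delta s\rangle=-\langle u_1,s_2\rangle\le0\le\langle u_2,s_1\rangle=\langle u_2,\Delta s\rangle.$$

It follows that $|\langle u_0,\Delta s\rangle|\le\eta\|\Delta s\|$. So $\|U_0^T\Delta s\|\le\sqrt k\,\eta\|\Delta s\|$, and in the same way $\|W_0^T\Delta x\|\le\sqrt k\,\eta\|\Delta x\|$.

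Let $\xi:=T\Delta x$ and $\sigma:=T^{-T}\Delta s$. By (10), we can fix $\eta>0$, independently of the two pairs, so that $\|P_X\xi\|\le\|\xi\|/4$ and $\|P_X\sigma\|\le\|\sigma\|/4$. By (1), $\langle\xi,\sigma\rangle\le0$, and so $\|\xi\|,\|\sigma\|\le\|\xi-\sigma\|$. Therefore $\|P_X(\xi-\sigma)\|\le\|\xi-\sigma\|/2$, which gives

$$\max\{\|\xi\|,\|\sigma\|\}\le\|\xi-\sigma\|\le2\|P_{X^\perp}(\xi-\sigma)\|.$$

Thus the map $(x,s)\mapsto P_{X^\perp}(Tx-T^{-T}s)$ is injective on $\Gamma_\eta$ and has a Lipschitz inverse. □

**Corollary 4.1** *If $K^*$ has at most countably many non-exposed faces, then the pairs in $\Gamma$ that are not strictly complementary form an $(n-1)$-thin set.*

**Proof.** By Lemma 2.1, such a pair either has $r(x,s)\ge1$, or has $s\in\operatorname{ri}G$ for a non-exposed face $G$ of $K^*$. Proposition 4.2 handles the first case.

In the second case, $(x,s)\in G^\triangle\times G$. Since $G$ is a face of $G^{\triangle\triangle}$ and differs from it, and $G^{\triangle\triangle}\perp G^\triangle$, we have

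$$\dim G^\triangle+\dim G\le\dim G^\triangle+\dim G^{\triangle\triangle}-1\le n-1.$$

So these pairs lie in countably many subspaces of dimension at most $n-1$. □

We can now state the main theorem. Its last part is the known measure-zero statement of [17], which we include with a short proof for comparison.

**Theorem 4.1** *Let $K\subset\mathbb R^n$ be a proper cone. Let $\mathcal D$ be either $\mathcal D(L)$, for an arbitrary fixed subspace $L$, or $\mathcal D_m$. Put $N:=\dim\mathcal D$.*

1. *For $1\le k\le n$, the instances in $\mathcal D$ that have a solution with*
$$\max\{p_L(x),\,q_L(s),\,r(x,s)\}\ge k$$
*form an $(N-k)$-thin set.*
2. *Outside an $(N-1)$-thin set, every gap free instance has exactly one solution $(x,s)$, both $x$ and $s$ are nondegenerate, and $x^\triangle$ is the smallest exposed face of $K^*$ containing $s$.*
3. *If $K^*$ has at most countably many non-exposed faces, then outside an $(N-1)$-thin set this solution is also strictly complementary.*
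4. *For every $K$, the instances that have a solution which is not strictly complementary form a set of measure zero in $\mathcal D$.*

**Proof.** Let $\Sigma\subseteq\Gamma$ be $d$-thin. Then $\pi_L(\Sigma)$ is $d$-thin. Also, the image of $G_m\times\Sigma$ under the locally Lipschitz map $(L,x,s)\mapsto(L,\pi_L(x,s))$ is $(g+d)$-thin. Thus 1 follows from Propositions 4.1 and 4.2. Part 2 follows from 1 and Lemma 2.1, and part 3 from Corollary 4.1.

For 4, we use the following consequence of Larman's theorem, due to Drusvyatskiy and Lewis [9, Theorem 3.3]: for a convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the union of the relative boundaries of the subdifferentials $\partial f(x)$ is Lebesgue null. Let $f$ equal $\frac12\|x\|^2$ on $K$ and $+\infty$ elsewhere. Then $\partial f(x)=x-x^\triangle$ for $x\in K$. So the differences $x-s$ of the pairs that are not strictly complementary form a null set $Z\subset\mathbb R^n$. By (1), the instances in question are a locally Lipschitz image of $Z$, or of $G_m\times Z$. Hence they form a null set. □

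The exceptional sets in parts 1–3 are meager as well as null. Their thinness also controls one-parameter families of problems.

**Corollary 4.2** *Let $n\ge2$, and fix $L$ and a nonzero direction in $\mathcal D(L)$. Almost every line with this direction contains at most countably many gap free instances that violate the conclusion of part 2 of Theorem 4.1, and no instance that has a solution with $\max\{p_L(x),q_L(s),r(x,s)\}\ge2$.*

**Proof.** A set of finite $(n-1)$-dimensional Hausdorff measure meets almost every line of a given direction in finitely many points [14, Theorem 7.7]. The projection of an $(n-2)$-thin set along that direction is null in $\mathbb R^{n-1}$. □

It remains to see that these bounds cannot be improved.

**Proposition 4.3** *Let $K=\mathbb R^n_+$ and $L\in G_m$. The instances in $\mathcal D(L)$ that have a solution with $r\ge k$ form a set of Hausdorff dimension exactly $n-k$. The same holds for $p_L\ge k$ if $k\le n-m$, and for $q_L\ge k$ if $k\le m$.*

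**Proof.** Partition the coordinates into sets $I$ and $J$ such that $\mathbb R^n=L\oplus\mathbb R^I$. Then $|J|=m$ and $L^\perp\cap\mathbb R^J=\{0\}$. So $\pi_L$ is injective on $\mathbb R^I\times\mathbb R^J$.

The $n$-dimensional orthant $\mathbb R^I_+\times\mathbb R^J_+$ lies in $\Gamma$. Setting $k$ of its coordinates to zero gives an $(n-k)$-dimensional set of pairs with $r\ge k$. If these coordinates belong to $I$, then $\dim x^\triangle\ge m+k$, and so $p_L(x)\ge k$. The case of $q_L$ is symmetric. The upper bounds come from Theorem 4.1. □

**Theorem 4.2** *For every $n\ge4$ there is a proper cone $K\subset\mathbb R^n$, all of whose faces are exposed, with the following property. Let $2\le m\le n-1$. Consider the instances that have a unique solution, which is primal and dual nondegenerate but not strictly complementary. They form a set of full Hausdorff dimension in $\mathcal D_m$, and also in $\mathcal D(L)$ for almost every $L\in G_m$.*

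**Proof.** For each $d\in(1,2)$ there is a continuous function on an interval whose graph has Hausdorff dimension $d$ [5]. Subtract affine functions so that these functions vanish at their endpoints. Then place rescaled copies, with $d\to2$ and amplitudes tending to zero, on disjoint intervals that shrink to $0$. After adding a constant, we obtain a continuous $\varphi:[-1,1]\to[1,2]$ whose graph over every neighborhood of $0$ has dimension $2$.

Let $\Theta$ be the unit sphere of $\mathbb R^{n-2}$, and put $\ell(\theta):=\varphi(\theta_1)$ for $\theta\in\Theta$. Let $B$ be the closed unit ball of $\mathbb R^{n-1}$, and define

$$S_0:=\operatorname{conv}\{(\theta,\tau):\theta\in\Theta,\ 0\le\tau\le2\ell(\theta)\},\qquad S:=\tfrac12(S_0+B).$$

Let $K^*:=\{\beta(1,u):\beta\ge0,\ u\in S\}$, and let $K$ be its dual cone. Both cones are proper.

Every point of $S$ lies in a ball of radius $1/2$ contained in $S$. So $S$ has a unique supporting hyperplane at each boundary point, and $s^\triangle$ is a ray for every nonzero $s\in\partial K^*$. Every face of $K$ other than $\{0\}$ and $K$ is contained in such a ray, and hence equals it. Thus all faces of $K$ are exposed.

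For $\theta\in\Theta$, the maximum of $\langle(\theta,0),\cdot\rangle$ over $S$ is $1$, and it is attained exactly on $\{\theta\}\times[0,\ell(\theta)]$. So for $\alpha>0$, the point $x=\alpha(1,-\theta,0)$ lies in $K$, and

$$x^\triangle=\{\beta(1,\theta,\tau):\beta\ge0,\ 0\le\tau\le\ell(\theta)\}.$$

On the $n$-dimensional manifold $(0,\infty)^2\times\Theta\times\mathbb R$, define the smooth map

$$\psi(\alpha,\beta,\theta,\tau):=\bigl(\alpha(1,-\theta,0),\ \beta(1,\theta,\tau)\bigr),$$

and let $\Omega$ be the subset where $\tau=\ell(\theta)$. Then $\psi(\Omega)\subset\Gamma$, and no pair in $\psi(\Omega)$ is strictly complementary.

Put $\bar\theta:=(0,\dots,0,1)\in\Theta$ and $\bar\omega:=(1,1,\bar\theta,\ell(\bar\theta))$. In the local coordinates $\alpha,\beta,\theta_1,\dots,\theta_{n-3},\tau$, the set $\Omega$ is the product of the graph of $\varphi$ with an open subset of $\mathbb R^{n-2}$. Hence its intersection with every neighborhood of $\bar\omega$ has Hausdorff dimension $n$ [14, Theorem 8.10].

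Since $2\le m\le n-1$, almost every $L\in G_m$ satisfies

$$(1,-\bar\theta,0)\notin L,\qquad L^\perp\cap\operatorname{lin}\{(1,\bar\theta,0),(0,0,1)\}=\{0\}.\tag{11}$$

We claim that, for such $L$, the derivative of $\pi_L\circ\psi$ at $\bar\omega$ is invertible. The derivative of $\psi$ sends a tangent vector $(\alpha',\beta',\theta',\tau')$, where $\theta'\perp\bar\theta$, to

$$x'=\alpha'(1,-\bar\theta,0)-(0,\theta',0),\qquad s'=\beta'(1,\bar\theta,\ell(\bar\theta))+(0,\theta',\tau').$$

These vectors satisfy $\langle x',s'\rangle=-\|\theta'\|^2$. If $\pi_L(x',s')=0$, then $x'\in L$ and $s'\in L^\perp$, so $\theta'=0$. Then (11) gives $\alpha'=\beta'=\tau'=0$, which proves the claim.

So $\pi_L\circ\psi$ is a local diffeomorphism at $\bar\omega$, and $\pi_L(\psi(\Omega))$ has dimension $n$. Likewise, $(L,\omega)\mapsto(L,\pi_L(\psi(\omega)))$ is a local diffeomorphism into $\mathcal D_m$ at $(L,\bar\omega)$, so the image of $G_m\times\Omega$ has dimension $g+n$. Removing the exceptional set of part 2 of Theorem 4.1, whose dimension is smaller, leaves these dimensions unchanged. The remaining instances have the required properties. □

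**Remark 4.1** *The bound $n\ge4$ is the best possible. A planar convex body has at most countably many boundary segments, and its non-exposed faces are among their endpoints. So part 3 of Theorem 4.1 applies to every proper cone with $n\le3$.*

**Remark 4.2** *Theorem 4.2 is consistent with the measure-zero conclusion of [17], but not with the dimension statement in its published version. Larman's theorem says that the union of the relative boundaries of the proper exposed faces of a convex body in $\mathbb R^d$ has $(d-1)$-dimensional measure zero. In [17] it is quoted as saying that this union has dimension less than $d-1$, and the body $S$ above is a counterexample to that form. Also, [17] takes $K^*$ to be facially exposed whenever $K$ is, which fails in our example. When $K^*$ is facially exposed, Theorem 4.1 proves the dimension statement, with a gap of at least one.*
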